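# The optimal gap of curvature-bounded relaxations of switched-mode systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Switched-mode control systems; Infimal prox convolution; Relaxation gap; Lower bounds; Metric entropy

**Abstract.** This paper deals with switched-mode systems on a unit time interval with $K\ge2$ modes in $\mathbb R^n$, $n\ge3$, which are bounded by one together with their first derivatives. The infimal prox convolution with parameter $\lambda\in(0,1]$ replaces the modes by fields with $1/\lambda$-semiconcave components. We consider all replacements with this curvature bound and with Lipschitz constant at most a fixed $\Lambda>1$. The relaxation gap is the largest trajectory error over all schedules. We prove that the best worst-case gap is, up to factors depending only on $\Lambda$,
$$\min\{1,\ \lambda\sqrt n,\ \sqrt\lambda\,(\ln(1+K\lambda))^{1/4}\}.$$
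For $K\lambda\le1$, the order $\lambda\sqrt n$ of the prox convolution therefore cannot be improved when $n\le\sqrt{K/\lambda}$. In higher dimensions the optimal order is $K^{1/4}\lambda^{3/4}$. For $K\lambda\le1$ the lower bound also holds for smooth relaxations with any number of auxiliary states. The upper bound is an existence result and rests on a dimension-free entropy estimate for reachable sets.

## 1. Introduction

Relaxation followed by a first-order method is a well-established approach to Optimal Control Problems (OCPs) with switched dynamics (see e.g., [1–4]). The classic relaxation replaces a mode schedule by a simplex-valued control and leaves the modes unchanged. Azhmyakov and Juarez [1] proposed a "weak relaxation" of autonomous switched-mode systems based on the infimal prox convolution, motivated by a lower relaxation gap, and combined it with Armijo-type gradient methods. Let us recall what this convolution does when it is applied to the components of continuously differentiable modes. It imposes the upper bound $1/\lambda$ on their curvature, and in exchange it moves the trajectories. Curvature bounds are what the usual step size analysis of a gradient method requires, so one would like to know how small the trajectory error can be made.

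Our aim is to answer this question for normalized modes and for all relaxations that have this curvature bound, have Lipschitz constant at most a fixed $\Lambda>1$, and are chosen independently of the cost. For $n\ge3$, $K\ge2$ and $0<\lambda\le1$ the best worst-case gap has the order
$$\Gamma:=\min\{1,\ \lambda\sqrt n,\ \sqrt\lambda\,(\ln(1+K\lambda))^{1/4}\}.\tag{1}$$
The lower bound (Theorem 1) and the matching upper bound (Theorem 4) are the main results. In particular, for a fixed number of modes the best rate that holds in every dimension is exactly $\lambda^{3/4}$. The prox convolution itself has no such rate (Proposition 1). For smooth relaxations and $K\lambda\le1$, auxiliary states give no improvement (Theorem 2).

Let us compare this with earlier work. A scalar Lipschitz function can be given curvature $1/\lambda$ with error $O(\lambda)$ in every dimension, by the Lasry–Lions regularization [5]. Obstructions to uniform smoothing in infinite dimensions, for higher derivatives and for vector-valued maps, go back to [6,7]. For vector-valued maps, Gaussian smoothing has error $O(\lambda\sqrt n)$; see [8], and [9] for its use with feedback laws. Trajectory errors of a fixed smoothed discontinuous system are estimated in [10]. The first two terms of (1) are thus standard upper bounds. To our knowledge, the third term and the sharpness of (1) for trajectories are new.

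The entropy and widths of reachable sets are studied in [11–13] by transferring bounds from the set of controls. In our setting and for fixed $K$, such a transfer gives entropy of order $\varepsilon^{-1}$, which would lead only to the rate $\lambda^{2/3}$. We need the order $\varepsilon^{-2/3}$ with an explicit dependence on $K$ (Theorem 3). Its proof borrows Maurey's sampling argument and the entropy theory of convex hulls [14–16], Goh's transformation [17], randomized integration of differential equations [18], and the debiasing device of Rhee and Glynn [19].

We proceed as follows. Section 2 defines the model and the gap. Section 3 evaluates the prox convolution. Section 4 contains the lower bounds. In Section 5 we estimate the entropy of the reachable set, and in Section 6 we use it to construct an optimal relaxation. Section 7 discusses numerical aspects, and Section 8 concludes the paper.

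## 2. Problem formulation and basic concepts

Consider the system
$$\dot x(t)=\sum_{k=1}^Kv_k(t)f_k(x(t))\quad\text{a.e. on }[0,1],\qquad x(0)=0\in\mathbb R^n.\tag{2}$$
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $|\cdot|_1$ for the $\ell_1$ norm, and $e_k$ for the coordinate vectors. Let $\mathscr F(n,K)$ be the set of tuples $F=(f_1,\dots,f_K)$ of $C^1$ fields on $\mathbb R^n$ with $|f_k|\le1$ and $|Df_k|\le1$.

The set $\mathscr Q_K$ of schedules consists of the piecewise constant functions with values in $\{e_1,\dots,e_K\}$ and any finite number of switches. The set $\mathscr V_K$ consists of the measurable functions with values in the convex hull of these vectors. The solution of (2) is denoted by $x_v^F$.

Fix $\Lambda>1$. Throughout, $c$ and $C$ denote positive constants that depend at most on $\Lambda$ and may change from line to line.

**Definition 1.** A tuple $G=(g_1,\dots,g_K)$ is *$\lambda$-admissible* if every $g_k$ is $\Lambda$-Lipschitz and every component $g_{k,i}$ is $1/\lambda$-semiconcave, that is, $g_{k,i}(x)-|x|^2/(2\lambda)$ is concave. It is *$\lambda$-smooth* if $|g_k|\le\Lambda$, $|Dg_k|\le\Lambda$ and $Dg_k$ is $1/\lambda$-Lipschitz for every $k$.

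Every $\lambda$-smooth tuple is $\lambda$-admissible. We prove the main lower bound for the larger class and the upper bound for the smaller one.

**Definition 2.** For Lipschitz tuples $F,G$ the *relaxation gap* is
$$\operatorname{gap}(F,G):=\sup_{q\in\mathscr Q_K}\ \max_{0\le t\le1}|x^F_q(t)-x_q^G(t)|.$$

By the Chattering Lemma, each trajectory with a control in $\mathscr V_K$ is a uniform limit of trajectories with controls in $\mathscr Q_K$ (see e.g., [2]). Applying it to the product of the two systems, we may take the supremum over $\mathscr V_K$. We do so from now on.

Let us relate the gap to the OCP of minimizing $\phi(x(t_f))$, where $t_f\le1$ and $\phi$ is 1-Lipschitz. If the gap equals $\varepsilon$, the optimal values for $F$ and $G$ differ by at most $\varepsilon$, and an optimal control for $G$ is $2\varepsilon$-optimal for $F$.

Conversely, let $|x_v^F(t_f)-x_v^G(t_f)|>\varepsilon'$, and take the smooth convex cost
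$$\phi(x)=(\rho^2+|x-x_v^G(t_f)|^2)^{1/2}-\rho$$
with small $\rho>0$. Then $v$ is optimal for $G$ with value zero, while its true cost exceeds $\varepsilon'$. Hence either the optimal values differ by more than $\varepsilon'/2$, or $v$ misses the true optimum by more than $\varepsilon'/2$. Up to a factor of two, the gap is therefore the worst optimization error over such costs.

## 3. The infimal prox convolution of the modes

We consider the convolution in its standard componentwise form, namely, the tuple $F^\lambda$ given by
$$f_{k,i}^\lambda(x):=\min_y\Big\{f_{k,i}(y)+\frac{|x-y|^2}{2\lambda}\Big\}.$$
These functions are 1-Lipschitz and $1/\lambda$-semiconcave. Thus $F^\lambda$ is $\lambda$-admissible whenever its fields are $\Lambda$-Lipschitz. The following elementary estimate does not need that condition.

**Proposition 1.** *For $0<\lambda\le1/4$,*
$$\tfrac14\min\{1,\lambda\sqrt n\}\le\sup_{F\in\mathscr F(n,K)}\operatorname{gap}(F,F^\lambda)\le\lambda\sqrt n .$$

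**Proof.** We have $0\le f_{k,i}-f^\lambda_{k,i}\le\lambda/2$. Since $f_k$ is 1-Lipschitz, Gronwall's inequality bounds the gap by $(e-1)\lambda\sqrt n/2$.

For the lower bound let every mode be $\varrho(|x|)x/|x|$, where $\varrho\le1$ is smooth, concave and nondecreasing, and $\varrho(r)=r$ on $[0,1/2]$. Then $x_v^F\equiv0$. A minimizer above satisfies $y=x-\lambda\nabla f_{k,i}(y)$. For $|x|\le1/4$ this gives $|y|\le1/2$ and $f^\lambda_{k,i}(x)=x_i-\lambda/2$. The relaxed trajectory therefore has norm $(e^t-1)\lambda\sqrt n/2$ until this norm reaches $1/4$. ∎

## 4. Lower bounds for the weakly relaxed dynamics

Let $n\ge3$, $K\ge2$ and $0<\lambda\le1$. Since $\ln(1+2\lambda)\ge\lambda$, we have $\Gamma\ge\lambda$. Put
$$m:=\min\{\lfloor\Gamma^2/\lambda^2\rfloor,\lfloor(n-1)/2\rfloor\}\ge1 .$$
Then
$$\lambda\sqrt m\ge\Gamma/2,\qquad m\lambda^2\le1,\qquad (m\lambda)^2\le\ln(1+K\lambda).\tag{3}$$
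Our example works in two phases. First the control selects a point of an $m$-dimensional cube with side of order $\lambda$. Then the system applies to each coordinate a function whose curvature is too large for a relaxation to follow.

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$ and $|\zeta|,|\zeta'|\le1/8$. Put $\zeta_*:=\int\zeta^2$ and $c_0:=\zeta_*/192$.

**Lemma 1.** *There are smooth curves $b_1,\dots,b_K:\mathbb R\to\mathbb R^m$, supported in $[0,1/2]$ and satisfying $|b_k|,|b_k'|\le1/8$, such that for $0<a\le c_0\lambda$ every point of $[-a,a]^m$ equals $\sum_k\int_0^{1/2}v_kb_k\,dt$ for some $v\in\mathscr V_K$.*

**Proof.** *Case 1: $m\lambda\le2$.* Put $p=\min\{m,\lfloor K/2\rfloor\}$, $M=\lceil m/p\rceil$ and $h=1/(4M)$. Either $p=m$ or $p\ge K/3$, and $m^2\le K/\lambda$ by (3). In both cases $pM^2\le4m^2/p\le12/\lambda$. Hence $h^2/p\ge\lambda/192$.

Assign distinct pairs $(k(j),i(j))\in\{1,\dots,p\}\times\{0,\dots,M-1\}$ to the indices $j=1,\dots,m$. Set $\zeta_j(t)=\zeta(t/h-i(j))$ and
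$$b_k(t)=h\sum_{j:\,k(j)=k}\big(\zeta_j(t)+\zeta_j(t-\tfrac14)\big)e_j .$$
The terms have disjoint supports, so the bounds on $b_k$ hold. Let $\rho=ap/(h^2\zeta_*)\le1$. For $\alpha,\beta\in[-1,1]^m$ define
$$v^{\alpha,\beta}(t)=\frac1{2p}\sum_{k=1}^{2p}e_k+\frac\rho{2p}\sum_{j=1}^m\big(\alpha_j\zeta_j(t)+\beta_j\zeta_j(t-\tfrac14)\big)(e_{k(j)}-e_{k(j)+p}).\tag{4}$$
This control belongs to $\mathscr V_K$ and produces the point $a(\alpha+\beta)/2$.

*Case 2: $\mu:=m\lambda>2$.* Put $s=\lfloor\mu^2\rfloor$. Then $s\ge\mu^2/2$, and $4\le s\le m$ by (3). Divide the coordinates into $B=\lceil m/s\rceil\le2m/s$ blocks of size at most $s$. By (3),
$$B2^s\le2^{s+1}/\lambda\le(e^s-1)/\lambda\le K,\qquad B\sqrt s\le3/\lambda .$$
For each block, and each vector $\sigma$ with entries $\pm1$ on that block and zero elsewhere, we can thus use one mode with $b_k(t)=\zeta(2t)^2\sigma/\sqrt s$. The remaining $b_k$ are zero. Constant controls that give total weight $1/B$ to each block produce the whole cube of half-side $\zeta_*/(2B\sqrt s)\ge c_0\lambda$. ∎

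We now define the example. Fix a smooth function $\chi$ that vanishes on $(-\infty,1/2]$, is positive on $(1/2,\infty)$ and satisfies $|\chi|,|\chi'|\le1/8$. Put $X(t)=\int_0^t\chi$. For $0<a\le c_0\lambda$ let
$$\Psi(\xi):=\Big(\frac a4\Big(1-\cos\frac{\pi\xi_j}a\Big)\Big)_{j=1}^m .$$
This map is 1-Lipschitz, and $|\Psi|\le a\sqrt m/2\le1/2$. In coordinates $(\tau,\xi,\eta)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ set
$$f_k(\tau,\xi,\eta):=\big(\tfrac12,\ b_k(2\tau),\ \chi(2\tau)\Psi(\xi)\big).\tag{5}$$
The other $n-2m-1$ components are zero and are omitted from the notation. Then $F\in\mathscr F(n,K)$. If a control produces $\xi$ in the sense of Lemma 1, its trajectory is
$$x_v^F(t)=(t/2,\ \xi,\ X(t)\Psi(\xi)),\qquad t\ge1/2.\tag{6}$$

We test a relaxation with independent uniform sign vectors $\alpha,\beta\in\{-1,1\}^m$. Put $\xi=a(\alpha+\beta)/2$ and $\varsigma=(\alpha_j\beta_j)_{j=1}^m$. Since $\Psi_j(\xi)=a(1+\varsigma_j)/4$,
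$$|\varsigma|=\sqrt m,\qquad\mathbb E\langle\varsigma,\Psi(\xi)\rangle=ma/4.\tag{7}$$

**Theorem 1.** *For $n\ge3$, $K\ge2$ and $0<\lambda\le1$ there is $F\in\mathscr F(n,K)$ with $C^\infty$ modes such that $\operatorname{gap}(F,G)\ge c\Gamma$ for every $\lambda$-admissible $G$.*

**Proof.** Put $\Delta=1/(8\Lambda)$, $X_*=X(1/2+\Delta)$ and $a=\lambda\min\{c_0,X_*/(2\Delta)\}$. Take $F$ from (5), and let $\varepsilon=\operatorname{gap}(F,G)$. Denote the $\eta$-block of $g_1$ by $g^\eta$, and set
$$\bar g(\xi):=\int_{1/2}^{1/2+\Delta}g^\eta(t/2,\xi,0)\,dt .$$
For $\xi\in[-a,a]^m$ choose a control that produces $\xi$ and uses mode 1 after time $1/2$. Consider the increment of the $\eta$-block of $x^G_v$ over $[1/2,1/2+\Delta]$. By (6), it differs from $X_*\Psi(\xi)$ by at most $2\varepsilon$. By (6) and the Lipschitz bound, it differs from $\bar g(\xi)$ by at most $\Lambda\Delta(\varepsilon+X_*a\sqrt m/2)$. Hence
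$$|X_*\Psi(\xi)-\bar g(\xi)|\le3\varepsilon+X_*a\sqrt m/16.\tag{8}$$

Now let $\xi$ be the random point in (7), and let $\xi^{(j)}$ be obtained by setting its $j$th coordinate to zero. Semiconcavity gives
$$\mathbb E[\varsigma_j\bar g_j(\xi)]=\tfrac14\mathbb E\big[\bar g_j(\xi^{(j)}+ae_j)+\bar g_j(\xi^{(j)}-ae_j)-2\bar g_j(\xi^{(j)})\big]\le\frac{\Delta a^2}{4\lambda}\le\frac{X_*a}8 .$$
By (7), $\mathbb E\langle\varsigma,X_*\Psi(\xi)-\bar g(\xi)\rangle\ge mX_*a/8$. Together with (8) and the Cauchy–Schwarz inequality this yields $\varepsilon\ge X_*a\sqrt m/48$. The claim follows from (3). ∎

The above proof uses the fact that both systems have the same state space. A relaxation with additional states might try to compute $\Psi$ indirectly from the control. To exclude this, we need the following estimate.

**Lemma 2.** *Let $G$ be $\lambda$-smooth, in any dimension. Let $\Phi,\Phi'$ be its flow maps over $[t_0,t_1]\subset[0,1]$ for the controls $v,v'$. Put $r(t)=\int_{t_0}^t(v-v')$ and $R=\int_{t_0}^{t_1}|r|_1\,dt$. If $r(t_1)=0$, then*
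$$|\Phi-\Phi'|\le CR,\qquad|D\Phi-D\Phi'|\le CR/\lambda .$$

**Proof.** For Lipschitz vector or matrix functions $W_k$, integration by parts gives
$$\Big|\sum_k\int_{t_0}^t(v_k-v_k')W_k\Big|\le|r(t)|_1\max_k\sup|W_k|+R\max_k\operatorname{Lip}(W_k).\tag{9}$$
Let $z,z'$ be the two trajectories from a common point. With $W_k=g_k(z)$ we obtain
$$|z-z'|(t)\le\Lambda\int_{t_0}^t|z-z'|+\Lambda|r(t)|_1+\Lambda^2R .$$
By Gronwall's inequality, $|z-z'|(t)\le C(|r(t)|_1+R)$.

The Jacobians $Y,Y'$ with respect to the initial point solve the variational equations and are bounded by $e^\Lambda$. The functions $W_k=Dg_k(z)Y$ are bounded by $C$ and are $C/\lambda$-Lipschitz. By (9),
$$|Y-Y'|(t)\le\Lambda\int_{t_0}^t|Y-Y'|+\frac C\lambda\int_{t_0}^t|z-z'|+C|r(t)|_1+\frac{CR}\lambda .$$
Hence $|Y-Y'|(t)\le C(|r(t)|_1+R/\lambda)$. Put $t=t_1$ in both estimates. ∎

**Theorem 2.** *Let $n\ge3$, $K\ge2$ and $0<\lambda\le1/K$. There is $F\in\mathscr F(n,K)$ with the following property. For every $n'$, every $\lambda$-smooth $G$ on $\mathbb R^{n'}$, and every $\Lambda$-Lipschitz output map $P:\mathbb R^{n'}\to\mathbb R^n$ with $1/\lambda$-Lipschitz derivative,*
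$$\sup_{q\in\mathscr Q_K}|x_q^F(1)-P(x_q^G(1))|\ge c\Gamma .$$

**Proof.** By (3), we are in Case 1 of Lemma 1. Take $F$ from (5), with $a$ chosen below, and denote the supremum by $\varepsilon$. The Chattering Lemma again allows us to use the controls (4).

The state $z_\alpha$ of $G$ at time $1/4$ depends only on $\alpha$. The flow map $\Phi_\beta$ over $[1/4,1]$ depends only on $\beta$. Changing one sign in (4) changes the primitive of the control by a function $r$ supported in one interval of length $h$, and
$$\int|r|_1\,dt\le\rho h^2/(4p)\le Ca.$$
Let $\alpha',\beta'$ be obtained from $\alpha,\beta$ by changing the $j$th signs. Lemma 2 and the chain rule give
$$|z_\alpha-z_{\alpha'}|\le Ca,\qquad|D(P\circ\Phi_\beta-P\circ\Phi_{\beta'})|\le Ca/\lambda .$$
Let $\tilde\eta$ be the $\eta$-block of $P(\Phi_\beta(z_\alpha))$. Its mixed second difference in $(\alpha_j,\beta_j)$ is therefore at most $Ca^2/\lambda$ in norm. Hence $|\mathbb E[\varsigma_j\tilde\eta_j]|\le Ca^2/\lambda$. By (6) and (7),
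$$\sqrt m\,\varepsilon\ge\mathbb E\langle\varsigma,X(1)\Psi(\xi)-\tilde\eta\rangle\ge m\big(X(1)a/4-Ca^2/\lambda\big).$$
Choose $a=\lambda\min\{c_0,X(1)/(8C)\}$ and use (3). ∎

## 5. Metric entropy of the reachable set

In this section $F\in\mathscr F(n,K)$ is arbitrary, $x_v:=x_v^F$, and all constants are absolute. Let $H(S,\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $S$. Put
$$\mathscr R:=\{x_v(t):v\in\mathscr V_K,\ 0\le t\le1\},\qquad\omega(\delta):=\delta^{-2}\ln(1+\delta\sqrt K).$$
Monotonicity and concavity of the logarithm give
$$\theta^{-1}\omega(\delta)\le\omega(\theta\delta)\le\theta^{-2}\omega(\delta),\qquad0<\theta\le1.\tag{10}$$
The next two lemmas are versions of known estimates for convex hulls [14–16]. We include proofs because we need the dependence on $K$.

**Lemma 3.** *Let $a_1,\dots,a_p$ be vectors of norm at most $\rho$ in a Hilbert space, and let $s>0$. Their convex hull lies within distance $\rho(2\min\{1/s,p/s^2\})^{1/2}$ of a set $\mathscr N$ with*
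$$\ln\#\mathscr N\le\min\big\{p(1+\ln(1+3s/p)),\ 3s(1+\ln(1+p/s))\big\}.$$
*If $3s<1$, then $\mathscr N=\{0\}$.*

**Proof.** Let $\mathscr N$ consist of the points $s^{-1}\sum\nu_ia_i$ with integers $\nu_i\ge0$ and $\sum\nu_i\le3s$. Given convex weights $\theta_i$, round each $s\theta_i$ independently to an adjacent integer $\nu_i$ with mean $s\theta_i$. The variance of $\nu_i$ is at most $\min\{1,s\theta_i\}$. The mean squared error is thus at most $\rho^2\min\{1/s,p/s^2\}$. By Markov's inequality, the distance bound and the bound $\sum\nu_i\le3s$ hold together with probability at least $1/6$.

For $0<z<1$, the number of vectors $\nu$ is at most $z^{-3s}(1-z)^{-p}$. Take $z=3s/(3s+p)$ and use $\ln(1+x)\le x$ on either factor. ∎

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_K$ be curves on $[0,1]$ in a Hilbert space, with $\|\gamma_k\|\le2$ and $\|\gamma_k(t)-\gamma_k(t')\|\le2|t-t'|^{1/2}$. Then the set $W=\{\sum_k\int_0^1v_k\gamma_k\,dt:v\in\mathscr V_K\}$ satisfies $H(W,\delta)\le C\omega(\delta)$ for all $\delta>0$.*

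**Proof.** Expand $\gamma_k$ in the telescoping series of its approximations $\gamma_k(2^{-i}\lfloor2^it\rfloor)$. This gives $W\subset\sum_{i\ge0}W_i$, where $W_i$ is the convex hull of $p_i=K2^i$ vectors of norm at most $2\cdot2^{-i/2}$.

Let $I\ge0$ be the least integer with $\kappa:=K4^I\delta^2\ge1$. If $I\ge1$, then $\kappa<4$. Put $\mu=2^{-I}\delta^{-2}$, so that $p_i=\kappa\mu2^{i-I}$. Apply Lemma 3 to $W_i$ with $s_i=\mu2^{(I-i)/2}$.

- For $i\ge I$ the distance is at most $C\delta2^{-(i-I)/4}$. The logarithm of the cardinality is at most $C\mu2^{-(i-I)/2}(1+i-I+\ln(1+\kappa))$.
- For $i<I$ the distance is at most $C\delta2^{-(I-i)/2}$. The logarithm of the cardinality is at most $C\mu2^{-(I-i)}(1+I-i)$.

All but finitely many of the approximating sets are $\{0\}$. Summation gives $H(W,C\delta)\le C\mu\ln(1+\kappa)$.

If $I=0$, then $\mu\ln(1+\kappa)\le2\omega(\delta)$. If $I\ge1$, then $\delta\sqrt K<1$ and $\mu\le\sqrt K/\delta\le2\omega(\delta)$. It remains to rescale $\delta$ by (10). ∎

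**Lemma 5.** *For $0<\delta\le1$, the set $\mathscr V_K$ can be divided into at most $e^{C\omega(\delta)}$ classes such that, within each class,*
$$\|x_v-x_{v'}\|_{L^2(0,1)}\le\delta,\qquad|x_v(1)-x_{v'}(1)|\le\delta .$$

**Proof.** Extend the trajectories by constants to $t\ge1$, and use the norm $\|\cdot\|$ of $L^2([0,\infty),e^{-16t}dt)$. By Young's convolution inequality, the operator $u\mapsto\int_0^\cdot u$ has norm at most $1/8$. The set of all trajectories has diameter at most one.

Suppose the trajectories of a class have diameter at most $d$, and let $\bar x$ be one of them. Put
$$\gamma_k(s)=f_k(\bar x(s))\mathbf 1_{[s,\infty)},\qquad\ell_v=\sum_k\int_0^1v_k(s)\gamma_k(s)\,ds .$$
Then $|x_v(t)-\ell_v(t)|\le\int_0^t|x_v-\bar x|$, so $\|x_v-\ell_v\|\le d/8$ on the class. The curves $\gamma_k$ satisfy the assumptions of Lemma 4. We can therefore split the class into at most $e^{C\omega(d)}$ parts on which the functions $\ell_v$ have diameter at most $d/4$. On each part the trajectories have diameter at most $d/2$.

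Repeat this for $d=1,1/2,1/4,\dots$. By (10), the sum of the exponents is at most twice the last one. Both quantities in the statement are at most $4e^8\|x_v-x_{v'}\|$, so one more use of (10) completes the proof. ∎

Lemma 5 describes whole trajectories. Their endpoints need less information, because independent unbiased errors made at different times largely cancel.

**Theorem 3.** *For every $F\in\mathscr F(n,K)$ and $0<\varepsilon\le1$,*
$$H(\mathscr R,\varepsilon)\le C\varepsilon^{-2}\ln\big(1+(K\varepsilon^2)^{2/3}\big).$$

**Proof.** Adding a zero mode turns every point of $\mathscr R$ into an endpoint $x_v(1)$ and at most doubles the right-hand side. It therefore suffices to cover the endpoints. If $K\varepsilon^2\ge1$, Lemma 5 does this. Otherwise put
$$M=\lceil(K\varepsilon^2)^{-1/3}\rceil,\qquad h=1/M,\qquad\delta=h/\sqrt K .$$
Then $\delta\sqrt h\le\varepsilon$ and $\omega(\delta)\le KM\le2(K/\varepsilon)^{2/3}$. We will cover the endpoints by $e^{CKM}$ sets of diameter at most $C\delta\sqrt h$. After rescaling $\varepsilon$, this proves the theorem.

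*Step 1: Goh's transformation.* Fix a class from Lemma 5 and one of its trajectories $\bar x$. Let $A(t)$ be the matrix with columns $f_k(\bar x(t))$. These columns are bounded by one and are 1-Lipschitz. Put
$$w_v(t)=\int_0^tv,\qquad B(t)=\begin{pmatrix}A(t)\\ \dot A(t)\end{pmatrix},$$
with a Borel version of $\dot A$.

Apply Lemma 4 in $L^2(0,1;\mathbb R^{2n})$ to the curves $\gamma_k(s)=\mathbf 1_{[s,1]}Be_k$. Apply Lemma 3 to the columns of $A(1)$ with $s=KM^2$. This splits the class into at most $e^{CKM}$ parts on which
$$\|B(w_v-w_{v'})\|_{L^2}\le\delta,\qquad|A(1)(w_v(1)-w_{v'}(1))|\le3\delta h.\tag{11}$$
Fix one part $U$ and a control $v^0\in U$. Set
$$y(t)=\int_0^tAv^0,\qquad z_v=x_v-y-A(w_v-w_{v^0}).$$
By (11), it remains to cover $\{z_v(1):v\in U\}$.

Take the polar decomposition $B=OS$, where $S=(B^TB)^{1/2}$, $O=BS^+$ and $S^+$ is the pseudoinverse. These matrices are Borel in $t$. The upper and lower blocks $O_1,O_2$ of $O$ have norm at most one. The function $u_v=S(w_v-w_{v^0})$ takes values in $\mathbb R^K$, and $\|u_v\|_{L^2}\le\delta$. Differentiation gives
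$$\dot z_v=\sum_kv_k\Theta_k(t,u_v,z_v),\qquad z_v(0)=0,$$
where
$$\Theta_k(t,u,z):=f_k(y(t)+O_1(t)u+z)-f_k(\bar x(t))-O_2(t)u .$$
The maps $\Theta_k$ are the same for all $v\in U$. They are 1-Lipschitz in $z$ and 2-Lipschitz in $u$. Moreover,
$$|\Theta_k(t,u_v(t),z_v(t))|\le\rho(t):=|x_v(t)-\bar x(t)|+|u_v(t)|,\qquad\|\rho\|_{L^2}\le2\delta.\tag{12}$$

*Step 2: a randomized Euler scheme.* For $l\ge0$, let $\pi_l$ round each coordinate in $\mathbb R^K$ towards zero to a multiple of $2^{-l}\delta/\sqrt K$. Then $|\pi_lu-u|\le2^{-l}\delta$. For $l\ge1$, the difference $\pi_lu-\pi_{l-1}u$ has norm at most $2^{-l}\delta$ and takes at most $3^K$ values.

Fix $v\in U$. For $j=0,\dots,M-1$ take independent triples $(\tau_j,k_j,L_j)$ as follows:

- $\tau_j$ is uniform on $I_j=[jh,(j+1)h]$;
- given $\tau_j$, the index $k_j$ has distribution $v(\tau_j)$;
- $L_j$ is independent of both, with $\mathbb P(L_j=l)=2^{-l}$ for $l\ge1$.

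Put $u_j=u_v(\tau_j)$ and $\hat z_0=0$. Writing $\vartheta_j(u)=\Theta_{k_j}(\tau_j,u,\hat z_j)$, define
$$\hat z_{j+1}=\hat z_j+hT_j,\qquad T_j=\vartheta_j(\pi_0u_j)+2^{L_j}\big(\vartheta_j(\pi_{L_j}u_j)-\vartheta_j(\pi_{L_j-1}u_j)\big).$$
The average of $T_j$ over $L_j$ telescopes to $\vartheta_j(u_j)$. Also, $|T_j-\vartheta_j(u_j)|\le4\delta$.

The errors $d_j=\hat z_j-z_v(jh)$ satisfy $d_{j+1}-d_j=D_j+R_j$, where
$$D_j=h\big(T_j-\vartheta_j(u_j)\big)+\Big(h\Theta_{k_j}(\tau_j,u_j,z_v(\tau_j))-\int_{I_j}\dot z_v\Big),$$
$$R_j=h\big(\Theta_{k_j}(\tau_j,u_j,\hat z_j)-\Theta_{k_j}(\tau_j,u_j,z_v(\tau_j))\big).$$
Both terms of $D_j$ have mean zero given the earlier triples, so the $D_j$ are orthogonal in mean square. By (12),
$$\sum_j\mathbb E|D_j|^2\le\sum_j\Big(32h^2\delta^2+2h\int_{I_j}\rho^2\Big)\le40h\delta^2,\qquad|R_j|\le h|d_j|+h\int_{I_j}\rho .$$
Consequently, $E_j:=(\mathbb E|d_j|^2)^{1/2}$ satisfies
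$$E_j\le(\sqrt{40}+2)\delta\sqrt h+h\sum_{i<j}E_i.$$
The discrete Gronwall inequality gives $E_M\le23\delta\sqrt h$. We also have $\mathbb E\sum L_j=2M$ and $\mathbb E\sum|u_j|\le M\delta$. By Markov's inequality, the event
$$|\hat z_M-z_v(1)|\le69\delta\sqrt h,\qquad\sum_jL_j\le12M,\qquad\sum_j|u_j|\le6M\delta\tag{13}$$
has probability at least $1-\frac19-\frac16-\frac16>\frac12$.

*Step 3: counting.* Fix the times $\tau_j$. Then $\hat z_M$ depends on $v$ only through the indices $k_j$, the levels $L_j$, and the vectors $\pi_lu_j$ with $l\le L_j$. Under (13) these data can be counted as follows.

- There are at most $K^M$ sequences $(k_j)$.
- There are at most $2^{12M}$ sequences $(L_j)$, since their partial sums form a subset of $\{1,\dots,12M\}$.
- The vector $(\sqrt K\,\pi_0u_j/\delta)_j\in\mathbb Z^{KM}$ has $\ell_1$ norm at most $6KM$. This leaves at most $2^{KM}\binom{7KM}{KM}\le2^{8KM}$ choices.
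- The successive refinements have at most $3^{12KM}$ choices.

Thus, for fixed times, at most $e^{CKM}$ points $\hat z_M$ can occur under (13), over all $v\in U$.

Take finitely many controls in $U$ whose points $z_v(1)$ are more than $138\delta\sqrt h$ apart. Run their schemes with common random times $\tau_j$. In some outcome, (13) holds for at least half of them, and these have distinct points $\hat z_M$. There are therefore at most $2e^{CKM}$ such controls. A maximal family yields the required cover. ∎

## 6. An optimal weak relaxation

Put $\sigma=\Lambda\lambda$, and let $Z$ be a standard Gaussian vector in $\mathbb R^n$. If $\tilde f$ is a $\Lambda$-Lipschitz field with $|\tilde f|\le1$, then
$$g(x):=\mathbb E\tilde f(x+\sigma Z)\tag{14}$$
is $\lambda$-smooth. Indeed, $|g|\le1$ and $|Dg|\le\Lambda$, and for unit vectors $u,u'$,
$$|D^2g(x)[u,u']|=\sigma^{-1}\big|\mathbb E[\langle Z,u'\rangle D\tilde f(x+\sigma Z)u]\big|\le\Lambda/\sigma=1/\lambda .$$
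Applied directly to a mode, (14) has error at most $\sigma\sqrt n$. We remove the dimension by first making the mode constant on cells that capture at least half of the Gaussian mass.

**Lemma 6.** *Let $f$ be a 1-Lipschitz field with $|f|\le1$, and put $\theta=(1-1/\Lambda)/2$. Let $x_1,\dots,x_N$ have mutual distances at least $\varepsilon$, where $\theta^2\varepsilon^2\ge2\sigma^2\ln(2N)$. Then there is a $\lambda$-smooth field $g$ with $|g(x_i)-f(x_i)|\le2\Lambda\sigma$ for all $i$.*

**Proof.** Consider the shrunken Voronoi cells
$$V_i:=\{y:\langle y-x_i,x_j-x_i\rangle\le\theta|x_j-x_i|^2\ \text{for all }j\}.$$
For $y\in V_i$ and $y'\in V_j$,
$$\langle y'-y,x_j-x_i\rangle\ge(1-2\theta)|x_j-x_i|^2,$$
so $|x_j-x_i|\le\Lambda|y'-y|$. The map equal to $f(x_i)$ on $V_i$ is therefore well defined and $\Lambda$-Lipschitz.

By Kirszbraun's theorem [20], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Take such an extension and project its values onto the unit ball. Call the result $\tilde f$, and define $g$ by (14).

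The Gaussian tail bound gives
$$\mathbb P(x_i+\sigma Z\notin V_i)\le N\exp\big(-\theta^2\varepsilon^2/(2\sigma^2)\big)\le1/2 .$$
The variable $Y=\operatorname{dist}(x_i+\sigma Z,V_i)$ is a $\sigma$-Lipschitz function of $Z$. By the Gaussian Poincaré inequality $\operatorname{Var}\psi(Z)\le\mathbb E|\nabla\psi(Z)|^2$ [21], its variance is at most $\sigma^2$. Since $Y=0$ with probability at least $1/2$, we get $(\mathbb EY)^2/2\le\sigma^2$. Hence $|g(x_i)-f(x_i)|\le\Lambda\,\mathbb EY\le2\Lambda\sigma$. ∎

**Theorem 4.** *Let $n\ge1$, $K\ge2$ and $0<\lambda\le1$. For every $F\in\mathscr F(n,K)$ there is a $\lambda$-smooth tuple $G$ on $\mathbb R^n$ with $\operatorname{gap}(F,G)\le C\Gamma$.*

**Proof.** For any $\Lambda$-Lipschitz tuple $G$, Gronwall's inequality gives
$$\operatorname{gap}(F,G)\le e^\Lambda\max_k\sup_{\mathscr R}|f_k-g_k|.\tag{15}$$
The tuple $G=0$ has gap at most one. Formula (14) with $\tilde f=f_k$ gives gap at most $C\lambda\sqrt n$. It remains to treat the case
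$$\Gamma=\sqrt\lambda\,(\ln(1+K\lambda))^{1/4}\le1.$$
Here $\Gamma\ge\lambda$ and $K\Gamma^2\le(K\lambda)^{3/2}$. Theorem 3 yields
$$H(\mathscr R,\Gamma)\le C\Gamma^{-2}\ln(1+K\lambda)=C\Gamma^2/\lambda^2 .$$
Let $\varepsilon=C_1\Gamma$ with $C_1\ge1$. Choose a maximal set $x_1,\dots,x_N\in\mathscr R$ with mutual distances greater than $\varepsilon$. Then $\ln(2N)\le C\Gamma^2/\lambda^2$, with $C$ independent of $C_1$. For sufficiently large $C_1=C_1(\Lambda)$, Lemma 6 applies to every $f_k$.

Each point of $\mathscr R$ is within $\varepsilon$ of some $x_i$. The resulting fields thus satisfy
$$\sup_{\mathscr R}|g_k-f_k|\le(\Lambda+1)\varepsilon+2\Lambda\sigma\le C\Gamma ,$$
and (15) completes the proof. ∎

## 7. Numerical aspects

Theorems 1 and 4 determine the curvature that one must accept for a prescribed accuracy.

**Corollary 1.** *Let $n\ge3$, $K\ge2$ and $0<\varepsilon\le\min\{c,K^{-1/2}\}$, with $c$ sufficiently small. The infimum of the bounds $1/\lambda$ for which every $F\in\mathscr F(n,K)$ has a $\lambda$-admissible relaxation with gap at most $\varepsilon$ equals, up to factors depending only on $\Lambda$,*
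$$\varepsilon^{-1}\min\{\sqrt n,\ (K/\varepsilon)^{1/3}\}.$$
*The same holds for $\lambda$-smooth relaxations.*

**Proof.** Sufficiency follows from Theorem 4 and $\Gamma\le\min\{\lambda\sqrt n,K^{1/4}\lambda^{3/4}\}$.

For necessity, note that the admissible class shrinks as $\lambda$ grows. For small $c$, Theorem 1 with $\lambda=1$ thus excludes $\lambda\ge1$. For $\lambda<1$ it requires $\Gamma\le C\varepsilon<1$. Hence either $\lambda\sqrt n\le C\varepsilon$ or $\lambda^2\ln(1+K\lambda)\le C\varepsilon^4$. In the second case, multiplying by $K^2$ and using $K\varepsilon^2\le1$ gives $K\lambda\le C$. Therefore $K\lambda^3\le C\varepsilon^4$. ∎

Let us note the consequence for gradient methods. Let $G$ be $\lambda$-smooth and $J(v)=\phi(x_v^G(1))$, where $\nabla\phi$ is bounded by one and is $1/\lambda$-Lipschitz. The gradient of $J$ has components $\langle p(t),g_k(x^G_v(t))\rangle$, where $p$ solves the adjoint equation. For two controls, Gronwall's inequality bounds the difference of the states by $C\int|v-v'|_1$, and that of the adjoint states by $C\lambda^{-1}\int|v-v'|_1$. Hence $\nabla J$ is $CK/\lambda$-Lipschitz on $\mathscr V_K\subset L^2$. In the range of Corollary 1, a gap $\varepsilon$ is therefore compatible with the gradient Lipschitz constant $C(K/\varepsilon)^{4/3}$, whatever the dimension. This constant bounds the accepted Armijo steps from below.

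Our construction uses a net of the reachable set that may be exponentially large, and we do not claim that it can be evaluated efficiently. Oracle obstructions to efficient dimension-free smoothing are known already for scalar functions [22].

## 8. Concluding remarks

We have determined the order of the best worst-case gap for relaxations of normalized switched-mode systems under a curvature bound and a fixed Lipschitz bound. For $K\lambda\le1$, no such relaxation improves the order of the infimal prox convolution up to dimension $\sqrt{K/\lambda}$. Beyond that dimension the best order stops growing and equals $K^{1/4}\lambda^{3/4}$.

The systems in our lower bounds depend on $n$, $K$, $\lambda$ and $\Lambda$, and our relaxed OCPs need not be convex. Two questions remain open. The first is whether a relaxation designed for one given cost can have a better rate. The second is whether auxiliary states can remove the logarithm in (1) when $K\lambda$ is large.
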